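\documentclass[9pt,conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\SCORE}{\mathrm{SCORE}}
\newcommand{\df}{\mathit{df}}
\newcommand{\edf}{\widehat{\mathit{df}}}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{\huge A short proof of the consistency of SCORE for hard thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deledalle, Peyr\'e and Fadili estimated the degrees of freedom of hard thresholding by smoothing its jumps. They proved that the estimator is consistent by computing its mean, its variance and its target in closed form. We give a proof that needs none of these three formulas. The bias is the convolution of a bounded function with a kernel that tends to zero in $L^1$, and the variance bound follows from positivity. Both bounds are uniform in the signal. The associated risk estimator, SCORE, is then consistent with no growth condition on the signal.
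\end{abstract}

\section{Introduction}

Let $x_0\in\RR^P$ be an unknown signal, measured through $Y=x_0+W$, where $W\sim\Nn(0,\sigma^2\mathrm{Id}_P)$ and $\sigma>0$ is known. Fix a threshold $\lambda>0$. Hard Thresholding (HT) estimates $x_0$ by applying to each entry of $Y$ the function
\[
  \HT(t)=t\,I(|t|\geq\lambda),
\]
where $I$ denotes the indicator. Its Degrees Of Freedom (DOF), in the sense of \cite{efron}, are
\begin{equation}\label{eq:dof}
  \df(x_0)=\sum_{i=1}^P\frac{\cov(Y_i,\HT(Y_i))}{\sigma^2}.
\end{equation}
Expanding the squared norm of $Y-\HT(Y)=W-(\HT(Y)-x_0)$ gives
\begin{equation}\label{eq:risk}
  \EE\|\HT(Y)-x_0\|^2=\EE\|Y-\HT(Y)\|^2-P\sigma^2+2\sigma^2\df(x_0),
\end{equation}
so an estimator of the DOF yields one of the risk. For a Lipschitz rule, the divergence estimates the DOF without bias \cite{stein}. For HT it misses the contribution of the jumps at $\pm\lambda$. Deledalle, Peyr\'e and Fadili \cite{dpf} added a kernel term to account for them, and proved that the result is consistent.

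Their proof, the only one we know, starts from a closed form of \eqref{eq:dof} obtained from an identity in \cite{jansen}. Other derivations of that closed form are given in \cite{tibshirani,mikkelsen,hagiwara}. In this note we compare the estimator with the definition \eqref{eq:dof} directly, without evaluating the covariance.

\section{SCORE and its consistency}

We first recall the construction of \cite{dpf}. Let $\Gg_s$ be the density of $\Nn(0,s^2)$, and let $\star$ denote convolution on $\RR$. Split HT into soft thresholding and a step function:
\[
  \HT=\ST+D,\qquad
  \ST(t)=\mathrm{sign}(t)\,(|t|-\lambda)_+,\qquad
  D(t)=\lambda\,\mathrm{sign}(t)\,I(|t|\geq\lambda).
\]
Given a bandwidth $h>0$, put $c=\sqrt{\sigma^2+h^2}/\sigma$. Replacing $D$ by $c\,\Gg_h\star D$ and taking the divergence leads to the estimator \cite[Eq.~(4)]{dpf}
\begin{equation}\label{eq:edof}
  \edf(y,h)=\sum_{i=1}^P T(y_i),\qquad
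  T(t)=I(|t|>\lambda)+c\lambda\big[\Gg_h(t+\lambda)+\Gg_h(t-\lambda)\big].
\end{equation}
The following is \cite[Theorem~1]{dpf}, with uniformity in the signal added.\footnote{In \cite{dpf} the mean of $W$ is misprinted as $x_0$; the computations there use centered noise. Statement 1 is written there as an equality of two limits. The form given here implies that equality as soon as either limit exists.} It is proved in Section~\ref{sec:proof}. We write $\VV$ for the variance.

\begin{thm}\label{thm:main}
For each $P$, let $x_0\in\RR^P$ be arbitrary. Let $h=\widehat h(P)>0$ satisfy $h\to0$ and $(Ph)^{-1}\to0$ as $P\to\infty$. Then $\frac1P\big(\edf(Y,h)-\df(x_0)\big)\to0$ in probability, and
\begin{align*}
  &1.\quad \lim_{P\to\infty}\Big(\EE\big[\tfrac1P\edf(Y,h)\big]-\tfrac1P\df(x_0)\Big)=0,\\
  &2.\quad \lim_{P\to\infty}\VV\big[\tfrac1P\edf(Y,h)\big]=0.
\end{align*}
All three convergences are uniform in $x_0$.
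\end{thm}

The consequence for the risk is \cite[Corollary~1]{dpf}, here without its assumption $\|x_0\|_4=o(P^{1/2})$.

\begin{cor}\label{cor:score}
Define the Stein COnsistent Risk Estimator by
\[
  \SCORE(y,h)=\|y-\HT(y)\|^2-P\sigma^2+2\sigma^2\edf(y,h).
\]
Under the assumptions of Theorem~\ref{thm:main}, $\frac1P\big(\SCORE(Y,h)-\EE\|\HT(Y)-x_0\|^2\big)\to0$ in probability.
\end{cor}

\section{Comparison and conclusions}

The proof in \cite{dpf} evaluates the DOF with error functions, computes the exact mean and variance of each kernel term, and passes to the limit inside an average over the $P$ coordinates. For the variance, it treats the count and the two kernel sums separately and then recombines them.

We keep only its last step, Chebyshev's inequality. For the bias, we move the smoothing from the discontinuous function $D$ onto the noise density. The limit $h\to0$ then involves a single function that depends on neither $x_0$ nor $\lambda$, so the uniformity over coordinates is automatic. For the variance, we use $T^2\leq(\sup T)\,T$, with no splitting. No Gaussian integral has to be computed.

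The ingredients are classical. That \eqref{eq:edof} is the divergence of a smoothed rule is how \cite{dpf} motivates the formula, though its proof does not use this fact. Our integration by parts is Stein's lemma \cite{stein} in convolution form. Gaussian smoothing is used to compute DOF in \cite{mazumder}. Viewing a Gaussian perturbation as a small change in the noise law underlies the bias bounds of \cite{tian,oliveira}, which concern other, randomized, risk estimators. The variance bound is the usual one for kernel density estimators, where the same two conditions on $h$ arise \cite{parzen}. Our contribution is only to combine these ideas into a proof of Theorem~\ref{thm:main} that avoids the closed forms.

\section{Proof}\label{sec:proof}

Write $g=\Gg_\sigma$ for the noise density. We use the textbook fact that $\Gg_h$ is an approximate identity: $\|\Gg_h\star f-f\|_{L^1}\to0$ as $h\to0$ for every $f\in L^1(\RR)$ \cite[Theorem~8.14]{folland}. Remark~\ref{rem:rate} gives a direct substitute for it. We begin with the bias of one coordinate.

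\begin{lem}\label{lem:bias}
Let $X\sim\Nn(\mu,\sigma^2)$ and $r_h=c\,\Gg_h\star g'-g'$. Then
\[
  \EE[T(X)]-\frac{\cov(X,\HT(X))}{\sigma^2}=(D\star r_h)(\mu).
\]
\end{lem}

\begin{IEEEproof}
Since $g$ is even and $g'(t)=-t\,g(t)/\sigma^2$, the two terms on the left are $(T\star g)(\mu)$ and $(\HT\star g')(\mu)$. The step function $D$ jumps up by $\lambda$ at $\pm\lambda$, so $(\Gg_h\star D)'(t)=\lambda[\Gg_h(t+\lambda)+\Gg_h(t-\lambda)]$. Thus $T$ is almost everywhere the derivative of the Lipschitz function $F=\ST+c\,\Gg_h\star D$. Integration by parts gives $T\star g=F\star g'$, with no boundary terms because $F$ grows at most linearly. Hence
\[
  T\star g-\HT\star g'=(c\,\Gg_h\star D-D)\star g'=D\star r_h .
\]
The last step is Fubini's theorem, as $D$ is bounded and $\Gg_h$, $g'$ are integrable.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:bias} to each $Y_i$ and use $|D|\leq\lambda$:
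\begin{equation}\label{eq:bias}
  \Big|\EE\big[\tfrac1P\edf(Y,h)\big]-\tfrac1P\df(x_0)\Big|\leq\lambda\,\|r_h\|_{L^1}.
\end{equation}
As $h\to0$, we have $c\to1$ and $\Gg_h\star g'\to g'$ in $L^1$. So $\|r_h\|_{L^1}\to0$, which proves statement~1.

Next, $\Gg_h\leq1/(2h)$ gives $0\leq T\leq1+c\lambda/h$. The density of $Y_i$ is at most $1/(2\sigma)$ and $\Gg_h$ has integral one, so $\EE[T(Y_i)]\leq1+c\lambda/\sigma$. By independence and $T^2\leq(\sup T)\,T$,
\begin{equation}\label{eq:var}
  \VV\big[\tfrac1P\edf(Y,h)\big]
  \leq\frac1{P^2}\sum_{i=1}^P\EE[T(Y_i)^2]
  \leq\Big(\frac1P+\frac{c\lambda}{Ph}\Big)\Big(1+\frac{c\lambda}{\sigma}\Big)\longrightarrow0,
\end{equation}
which proves statement~2. Chebyshev's inequality then gives the convergence in probability. The bounds \eqref{eq:bias} and \eqref{eq:var} do not involve $x_0$, so all three convergences are uniform.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:score}]
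Let $R=\|Y-\HT(Y)\|^2$. By \eqref{eq:risk},
\[
  \SCORE(Y,h)-\EE\|\HT(Y)-x_0\|^2=(R-\EE R)+2\sigma^2\big(\edf(Y,h)-\df(x_0)\big).
\]
The variable $R$ is a sum of $P$ independent terms with values in $[0,\lambda^2]$, so $\VV[R/P]\leq\lambda^4/P$. Divide by $P$, and apply Chebyshev's inequality to the first term and Theorem~\ref{thm:main} to the second.
\end{IEEEproof}

\begin{rem}\label{rem:rate}
The convergence $\|r_h\|_{L^1}\to0$ can also be checked by hand, with a rate. Since $\Gg_h\star g=\Gg_{c\sigma}$, the function $u=c\,\Gg_h\star g'$ is $u(t)=c^{-1}g'(t/c)$. It has the same sign and the same $L^1$ norm as $g'$, and $|u|\geq c^{-2}|g'|$ because $g(t/c)\geq g(t)$. As $\|g'\|_{L^1}=2g(0)\leq1/\sigma$, we get
\[
  \|r_h\|_{L^1}=2\int\big(|g'|-|u|\big)_+\leq2(1-c^{-2})\,\|g'\|_{L^1}\leq\frac{2h^2}{\sigma^3}.
\]
By \eqref{eq:bias} and \eqref{eq:var}, the choice $h=\sigma P^{-1/5}$ therefore estimates $\frac1P\df(x_0)$ with mean squared error $O(P^{-4/5})$, uniformly in $x_0$.
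\end{rem}

\end{document}
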